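# A Fractional Isoperimetric Problem: Bliss's Inequality of Every Order and Uniqueness of Positive Extremals for a Range of Power Weights

Claude

*Autonomous unpublished manuscript*

**Summary.** We minimize $\int_0^\infty s^{\beta-1}|v|^p\,ds$ for a prescribed value of $\int_0^\infty r^{\gamma-1}|u|^q\,dr$. Here $v$ is the fractional derivative of $u$ of order $\alpha>0$, $1<p<q<\infty$, and $\gamma/q=\beta/p-\alpha>0$. This nonconvex isoperimetric problem determines the best constant in the weighted Hardy–Littlewood inequality for fractional integrals. Bliss solved it for $\alpha=1$.

Let $1/p-1/q<\alpha$, and let $\alpha\ge1$ or $\gamma\le\beta-\alpha$. We prove that the Euler–Lagrange equation has exactly one positive solution of finite energy, up to dilation. This solution gives the global minimum and is nondegenerate modulo dilation.

For $\gamma=\beta-\alpha$ we find the best constant for all real $\alpha>0$, $p>1$ and $\beta>\alpha p$. It is an explicit expression in gamma functions if $\beta-\alpha\ge1-1/p$, and it is zero otherwise. As consequences we obtain sharp inequalities for the Caputo derivative and solve a family of isoperimetric problems with fixed ends.

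## 1 Introduction

In an isoperimetric problem the multiplier rule produces candidates for the extremum. Deciding whether a candidate is a global minimizer is usually much harder. A well-known case is an integral inequality whose best constant Hardy and Littlewood [1] predicted in 1930 from the Euler equation. Bliss [2] proved the prediction by means of a field of extremals. His inequality later became the one-dimensional step in the proof of the sharp Sobolev inequality [3].

Hardy and Littlewood [4] had already proved the corresponding inequality for integrals of fractional order, without the best constant. We write it as

$$
\int_0^\infty s^{\beta-1}|v(s)|^p\,ds\ \ge\ S\left(\int_0^\infty r^{\gamma-1}|(I_-^\alpha v)(r)|^q\,dr\right)^{p/q}. \tag{1}
$$

Here $I_-^\alpha$ is the right-sided Riemann–Liouville integral, and $S\ge0$ is the largest possible constant. Throughout the paper

$$
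\alpha>0,\qquad 1<p<q<\infty,\qquad \frac{\gamma}{q}=\frac{\beta}{p}-\alpha>0. \tag{2}
$$

The equality in (2) says that (1) is invariant under dilations. For $\alpha=1$, a power change of variable turns (1) into Bliss's inequality.

The fractional calculus of variations began with Euler–Lagrange equations [5, 6]. Almeida and Torres [7] treated isoperimetric constraints and proved sufficiency under convexity assumptions. Ferreira [8] and Bourdin and Ferreira [9] studied functionals that are themselves fractional integrals,

$$
\int_{t_0}^{t_1}(t_1-t)^{\beta-1}L\big(t,x(t),({}^cD^\alpha_{t_0+}x)(t)\big)\,dt .
$$

For these functionals Yusubov, Yusubov and Mahmudov [10] obtained the isoperimetric multiplier rule and the Weierstrass and Legendre necessary conditions. They point to sufficiency, existence, regularity and the Jacobi condition as subjects that need further work.

After the substitution $s=t_1-t$, their functional with $L=|{}^cD^\alpha_{t_0+}x|^p$ is the left side of (1). Thus (1) is a basic nonconvex case of these questions. Bliss's method does not carry over directly, because for noninteger $\alpha$ the Euler–Lagrange equation is nonlocal.

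The earlier results known to us for noninteger $\alpha$ concern parameters for which (1) is the radial part of a problem in $\mathbb R^n$.

If $p=2$ and $n=2(\beta-\alpha)$ is an integer, Rubin's factorization of the Riesz potential [11] identifies the left side of (1) with a multiple of the $\dot H^\alpha(\mathbb R^n)$ energy of a radial function. For $\gamma=\beta-\alpha$ the constant is then Lieb's [12], and the positive solutions were classified in [13, 14]. For $p=2$, $\alpha<1$ and other weights, uniqueness and nondegeneracy of minimizers are studied in [15, 16].

If $\alpha=k/2$, $\beta=n/2$ and $\gamma=\beta-\alpha$ with integers $0<k<n$, then (1) is the inequality for the $k$-plane transform of radial functions. Baernstein and Loss [17] conjectured its extremizers and used the theorems of Lieb and Bliss for $q=2$ and $k=2$. The case $q=n+1$ was settled by Christ [18], Drouot [19] and Flock [20]. The explicit functions in Theorem 6.1 below are those of [17], with real parameters. We do not consider nonradial functions.

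In the present paper the parameters are real, and no ambient Euclidean space is used. Suppose that

$$
\frac1p-\frac1q<\alpha \tag{3}
$$

and that

$$
\alpha\ge1\qquad\text{or}\qquad\gamma\le\beta-\alpha. \tag{4}
$$

We prove that the Euler–Lagrange equation has exactly one positive solution of finite energy, up to dilation. Hence, for nonnegative functions, this necessary condition is also sufficient for a global minimum. Under the same assumptions, the solutions of the Jacobi equation are the multiples of the one generated by dilations.

For $\gamma=\beta-\alpha$ we compute $S$ for every $\alpha>0$, $p>1$ and $\beta>\alpha p$. One formula contains the constants of Bliss and of Lieb. We do not settle uniqueness when $\alpha<1$ and $\gamma>\beta-\alpha$, or when equality holds in (3).

The proof rests on two lemmas. The first says that for $\alpha<1$, under (3) and (4), every positive extremal is decreasing. Its proof moves the part of $v$ that lies above its running minimum, in the spirit of continuous symmetrization [21]. The second says that two averaging operators attached to an extremal satisfy weighted total variation estimates whose constants depend only on $p$ and $q$. When the estimates are applied to the ratio of two extremals, the constants cancel, and the ratio must be monotone. The notion behind the second lemma is stochastic monotonicity [22]. The stronger property of total positivity was used for nonlocal equations by Albert [23], but our kernel lacks it when $\alpha<1$.

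Section 2 fixes the notation. Section 3 gives the Euler–Lagrange condition and the regularity of positive extremals. Section 4 contains the two lemmas. Section 5 proves uniqueness and nondegeneracy. Section 6 computes the constant and treats problems on a finite segment.

## 2 Notations and basics from fractional calculus

We refer to [24] for the standard facts. All functions are real-valued, $p'=p/(p-1)$, and $h_\pm=\max(\pm h,0)$. The letter $C$ denotes positive constants that may change from line to line.

**Definition 2.1.** For $\alpha>0$, the fractional integrals on $(0,\infty)$ are

$$
(I_-^\alpha v)(r)=\frac1{\Gamma(\alpha)}\int_r^\infty(s-r)^{\alpha-1}v(s)\,ds,\qquad
(I_+^\alpha h)(s)=\frac1{\Gamma(\alpha)}\int_0^s(s-r)^{\alpha-1}h(r)\,dr .
$$

If $u=I_-^\alpha v$, we call $v$ the fractional derivative of $u$.

**Definition 2.2.** Let $0<\alpha\le1$. As in [10], $PC^\alpha([t_0,t_1])$ consists of the functions

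$$
x(t)=x(t_0)+\frac1{\Gamma(\alpha)}\int_{t_0}^t(t-\tau)^{\alpha-1}\psi(\tau)\,d\tau
$$

with $\psi$ piecewise continuous. The function $\psi$ is the Caputo derivative ${}^cD^\alpha_{t_0+}x$.

We use the parameters

$$
b=\frac\gamma q=\frac\beta p-\alpha,\qquad \Lambda=\frac{q-1}{p-1}>1,\qquad \delta=\beta-\alpha-\gamma,\qquad
\kappa=\frac{\delta}{p-1}=\alpha-b(\Lambda-1).
$$

Put $r=e^\sigma$, $s=e^\tau$ and

$$
F(\sigma)=r^bu(r),\qquad f(\tau)=s^{b+\alpha}v(s). \tag{5}
$$

Let $k(z)=e^{-bz}(1-e^{-z})^{\alpha-1}/\Gamma(\alpha)$ for $z>0$, and $k(z)=0$ for $z\le0$. Define

$$
(Kf)(\sigma)=\int_0^\infty k(z)f(\sigma+z)\,dz,\qquad (K^*g)(\tau)=\int_0^\infty k(z)g(\tau-z)\,dz .
$$

The operators $K_1$ and $K_1^*$ are defined in the same way with the kernel $k_1(z)=e^{-z}k(z)$.

The relation $u=I_-^\alpha v$ becomes $F=Kf$, and (1) becomes $\|f\|_p^p\ge S\|Kf\|_q^p$, with norms taken on $\mathbb R$. Note that $k\in L^j(\mathbb R)$ if $1\le j<\infty$ and $1-1/j<\alpha$.

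**Proposition 2.1** (Kalachev and Sadov [25]). *Let $1<p,j,q<\infty$ and $1/p+1/j=1+1/q$. Convolution with a kernel in $L^j(\mathbb R)$ attains its norm as an operator from $L^p(\mathbb R)$ to $L^q(\mathbb R)$.*

**Proposition 2.2.** *If $f$ is bounded and Lipschitz, then*

$$
K(bf-f')=K_1\big((b+\alpha)f-f'\big).
$$

*Proof.* The function $\ell=k-k_1$ vanishes at $0$ and at $\infty$, and $\ell'=-b\ell+\alpha k_1$. Integration by parts gives

$$
\int_0^\infty\ell(z)(bf-f')(\sigma+z)\,dz=\alpha(K_1f)(\sigma).
$$

This is the stated identity. ∎

## 3 The Euler–Lagrange condition for the fractional isoperimetric problem

Consider the problem

$$
J_0(v)=\int_0^\infty s^{\beta-1}|v|^p\,ds\to\min,\qquad
J_1(v)=\int_0^\infty r^{\gamma-1}|I_-^\alpha v|^q\,dr=l, \tag{P}
$$

where $l>0$. Its value is $Sl^{p/q}$. Both functionals are invariant under the *dilations* $v(s)\mapsto c^{\beta/p}v(cs)$, $c>0$. In the variables (5) these are translations.

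**Definition 3.1.** A *positive extremal* is a function $v\ge0$ with $0<J_0(v)<\infty$ which satisfies, almost everywhere, the Euler–Lagrange equation

$$
s^{\beta-1}v^{p-1}=I_+^\alpha\big(r^{\gamma-1}u^{q-1}\big),\qquad u=I_-^\alpha v. \tag{6}
$$

We use the same name for the corresponding function $f$. With $g=F^{q-1}$ and $G=f^{p-1}$, equation (6) reads

$$
F=Kf,\qquad G=K^*g. \tag{7}
$$

Since $p\ne q$, a positive Lagrange multiplier can always be made equal to one by multiplying $v$ by a constant.

**Theorem 3.1.** *If (3) holds, then $S>0$, problem (P) has a solution, and every solution is a constant multiple of a positive extremal. If $1/p-1/q>\alpha$, then $S=0$.*

*Proof.* Under (3) we have $k\in L^j$ for $1/j=1-1/p+1/q$. Young's inequality gives $S>0$, and Proposition 2.1 gives a solution $f$.

Any solution satisfies $|Kf|=K|f|$ almost everywhere. Hence $f$ has one sign on $(\sigma,\infty)$ for almost every $\sigma$, and therefore on $\mathbb R$. We may take $f\ge0$. Differentiating $\|Kf\|_q/\|f\|_p$ gives $K^*((Kf)^{q-1})=\mu f^{p-1}$ with $\mu>0$. So a multiple of $f$ satisfies (7).

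For the last assertion, let $v$ be the indicator function of $[1,1+h]$, where $0<h<1$. Then $J_0(v)\le Ch$ and $J_1(v)\ge h^{\alpha q+1}/C$. Thus $S\le Ch^{p(1/p-1/q-\alpha)}$, which tends to zero with $h$. ∎

**Remark 3.1 (Duality).** Let (3) hold and let $f$ be a positive extremal. Then

$$
\tilde f(\tau)=g(-\tau),\qquad \tilde F(\sigma)=G(-\sigma)
$$

satisfy (7) with the same $\alpha$ and $b$, and with $(p,q)$ replaced by $(q',p')$. We call $\tilde f$ the *dual extremal*. This replacement preserves $1/p-1/q$, $\Lambda$ and $\kappa$. In particular it preserves conditions (3) and (4).

**Lemma 3.1.** *Let (3) hold and let $f$ be a positive extremal. Then $f$ and $F$ are positive functions of class $C^1$, and $f'/f$ and $F'/F$ are bounded. Moreover, the following limits exist and are finite and positive:*

$$
\lim_{\sigma\to-\infty}e^{-b\sigma}F(\sigma),\quad
\lim_{\tau\to-\infty}e^{-b\Lambda\tau}f(\tau),\quad
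\lim_{\sigma\to+\infty}e^{\frac{b\sigma}{p-1}}F(\sigma),\quad
\lim_{\tau\to+\infty}e^{\frac{b\tau}{p-1}}f(\tau). \tag{8}
$$

*Proof.* **Boundedness.** Choose $\eta>0$ with $1/p-1/q+\eta<\min(\alpha,1)$. By Young's inequality, $K$ and $K^*$ map $L^i$ to $L^j$ whenever $0\le1/i-1/j\le1/p-1/q+\eta$.

Suppose that $f\in L^{p/t}$ with $0<t\le1$, and put $\bar t=\max(t-\eta,0)$. Then, in turn, $F\in L^{q/\bar t}$, $g\in L^{q'/\bar t}$, $G\in L^{p'/\bar t}$ and $f\in L^{p/\bar t}$. After finitely many steps, all four functions are bounded.

By (7), $F$ and $G$ are now uniformly continuous. Since $F\in L^q$ and $G\in L^{p'}$, they tend to zero at $\pm\infty$. As $f\not\equiv0$, we have $F>0$ near $-\infty$. Hence $G>0$ everywhere, and then $F>0$ everywhere.

**The limits.** Let $M(\sigma)=\sup_{(-\infty,\sigma]}F$. From (7) we get $f\le CM^\Lambda$. Since $K(M^\Lambda)$ is nondecreasing, it follows that $M\le CK(M^\Lambda)$.

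Fix $b_0\in(b/\Lambda,b)$ and put $c_0=\int k(z)e^{b_0z}dz<\infty$. The function $M$ is bounded and tends to zero at $-\infty$. So for every $\varepsilon>0$ we have $M^\Lambda\le\varepsilon M+C_\varepsilon e^{b_0\tau}$ on $\mathbb R$. Taking $\varepsilon$ small gives

$$
M\le\frac1{2c_0}KM+Ce^{b_0\sigma}.
$$

Since $\|k\|_1\le c_0$, iteration yields $M\le2Ce^{b_0\sigma}$. Therefore $f\le Ce^{\Lambda b_0\tau}$, and $e^{-b\tau}f(\tau)$ decays exponentially at both ends. As $\sigma\to-\infty$,

$$
e^{-b\sigma}F(\sigma)=\frac1{\Gamma(\alpha)}\int_\sigma^\infty(1-e^{\sigma-\tau})^{\alpha-1}e^{-b\tau}f(\tau)\,d\tau
\ \longrightarrow\ \frac1{\Gamma(\alpha)}\int_{\mathbb R}e^{-b\tau}f(\tau)\,d\tau .
$$

This is the first limit in (8). The second follows from $G=K^*g$ by dominated convergence. The last two are the first two for the dual extremal.

**The derivatives.** By (8), positivity and continuity, the values of $f$ at two points at distance at most $2$ are uniformly comparable. The same holds for $F$. In particular $f\le CF$.

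Suppose that for some $\omega\in[0,1]$

$$
|f(\tau+z)-f(\tau)|\le Cz^\omega f(\tau),\qquad \tau\in\mathbb R,\quad 0<z\le2. \tag{9}
$$

We have just seen that this holds for $\omega=0$. For $0<h\le1$,

$$
F(\sigma+h)-F(\sigma)=\int_0^\infty\big(k(z-h)-k(z)\big)\big(f(\sigma+z)-f(\sigma)\big)\,dz .
$$

For $z\ge2h$ we have $|k(z-h)-k(z)|\le Chk(z)/\min(z,1)$. Splitting the integral at $2h$ and at $2$, we obtain

$$
|F(\sigma+h)-F(\sigma)|\le CF(\sigma)\Big(h^{\alpha+\omega}+h\int_{2h}^2z^{\alpha+\omega-2}dz+h\Big)\le Ch^{\min(1,\,\omega+\alpha/2)}F(\sigma).
$$

Estimates of the form (9) pass to powers, and the same calculation applies to $G=K^*g$. Hence (9) holds with $\omega$ replaced by $\min(1,\omega+\alpha/2)$. After finitely many steps, $\log f$ and $\log F$ are Lipschitz. Finally, $F'=Kf'$ and $G'=K^*g'$ are continuous, since they are convolutions of bounded functions with an integrable kernel. ∎

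For a positive extremal we introduce the bounded continuous functions

$$
A=b-\frac{F'}F=-\frac{ru'}u,\qquad B=b+\alpha-\frac{f'}f=-\frac{sv'}v,
$$

$$
A^*=b+\frac{G'}G,\qquad B^*=b+\alpha+\frac{g'}g .
$$

Up to reflection, $A^*$ and $B^*$ are the functions $A$ and $B$ of the dual extremal. We also introduce the averaging operators

$$
Eh=\frac{K(fh)}{F},\qquad E^*h=\frac{K^*(gh)}{G}.
$$

They preserve positivity and constants, and $\int F^q\,h_1\,Eh_2=\int f^p\,h_2\,E^*h_1$.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1,*

$$
FA=K_1(fB),\qquad B=\kappa+\Lambda E^*A, \tag{10}
$$

$$
GA^*=K_1^*(gB^*),\qquad B^*=\kappa+\Lambda EA^*. \tag{11}
$$

*Moreover, there is $\eta>0$ such that $A=O(r^\eta)$ as $r\to0$ and $B=\kappa+O(s^\eta)$ as $s\to0$.*

*Proof.* The first identity in (10) is Proposition 2.2. The second is the equation $G'=K^*g'$ divided by $G$. Duality gives (11).

Let $0<\eta<\min(1,b(\Lambda-1))$. By (8), $f\le Ce^{(b+\eta)\tau}$ on $\mathbb R$. Hence $F|A|\le CK_1f\le Ce^{(b+\eta)\sigma}$, which gives the estimate for $A$. The estimate for $B$ follows because $(E^*A)(\tau)$ is an average of $A$ over $(-\infty,\tau)$. ∎

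## 4 Fundamental lemmas

**Lemma 4.1.** *Let $0<\alpha<1$ and $\gamma\le\beta-\alpha$, and let (3) hold. Then every positive extremal satisfies $A>0$ and $A^*>0$ on $\mathbb R$.*

*Proof.* The hypotheses and the conclusion are invariant under duality. If $q<2$, then $p'>2$. We may therefore assume that $q\ge2$. In Steps 1–4 we prove that $v$ is nonincreasing.

**Step 1. A decomposition of the extremal.** Put

$$
\theta=\min(\beta,1),\qquad dm=s^{\beta-\theta-1}ds,\qquad dn=r^{\gamma-\theta-1}dr,
$$

and define

$$
(Ty)(r)=\frac1{\Gamma(\alpha)}\int_r^\infty\Big(\frac rs\Big)^\theta(s-r)^{\alpha-1}y(s)\,ds,
$$

$$
(Rh)(s)=\frac{s^{-\delta}}{\Gamma(\alpha)}\int_0^1\lambda^{\gamma-1}(1-\lambda)^{\alpha-1}h(\lambda s)\,d\lambda .
$$

Equation (6) says that $v^{p-1}=R(u^{q-1})$. By Fubini's theorem,

$$
\int y\,Rh\,dm=\int h\,Ty\,dn \tag{12}
$$

for nonnegative $y$ and $h$, and also whenever the double integral converges absolutely.

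Let

$$
\underline v(s)=\inf_{(0,s]}v,\qquad y=v-\underline v,\qquad Y=Ty,\qquad \underline u=u-Y .
$$

The function $\underline v$ is nonincreasing and locally Lipschitz. It is locally constant on the open set $\{y>0\}$.

We use Lemma 3.2 near zero. If $\delta>0$, then $v$ decreases near zero, so $y=0$ there. If $\delta=0$, then $v(s)=v(0+)+O(s^\eta)$ with $0<v(0+)<\infty$, so $y=O(s^\eta)$. In both cases $\underline v>0$. Since $\beta\ge\theta$ and $J_0(v)<\infty$, we also have

$$
\int y\,v^{p-1}dm=\int Y\,u^{q-1}dn<\infty. \tag{13}
$$

Put $\varphi(\lambda)=(1-\lambda)^{\alpha-1}(1-\lambda^\theta)$ for $0<\lambda<1$, and $\varphi(\lambda)=0$ for $\lambda\ge1$. Then

$$
\underline u(r)=(I_-^\alpha\underline v)(r)+\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}\varphi(r/s)\,y(s)\,ds>0 .
$$

The function $\varphi$ is absolutely continuous. Since $\theta\le1$, we have $1-\lambda^\theta\le\theta\lambda^{\theta-1}(1-\lambda)$. Hence, on $(0,1)$,

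$$
-\lambda\varphi'(\lambda)=(1-\lambda)^{\alpha-1}\Big(\theta\lambda^\theta-(1-\alpha)\lambda\,\frac{1-\lambda^\theta}{1-\lambda}\Big)\ge\alpha\theta\lambda^\theta(1-\lambda)^{\alpha-1}.
$$

Also $(I_-^\alpha\underline v)'=I_-^\alpha(\underline v')<0$, because $\underline v$ is positive, nonincreasing and tends to zero at infinity. By Tonelli's theorem, $\underline u$ is locally absolutely continuous and

$$
-r\,\underline u'(r)>\alpha\theta\,Y(r)\ge0\quad\text{almost everywhere.} \tag{14}
$$

**Step 2. A comparison of two integrals.** Put

$$
P=y\,v^{p-1}-\frac{v^p-\underline v^p}p,\qquad Q=Y\,u^{q-1}-\frac{u^q-\underline u^q}q .
$$

Then $0\le P\le yv^{p-1}$ and $0\le Q\le Yu^{q-1}$. We claim that

$$
\int P\,dm\le\int Q\,dn. \tag{15}
$$

Since $\delta\ge0$ and $\underline u$ decreases, $R(\underline u^{q-1})$ is nonincreasing. It is at most $v^{p-1}$, so it is at most $\underline v^{p-1}$.

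For $0\le t\le1$ put $v_t=v^{1-t}\underline v^{\,t}$ and $u_t=(u-Tv)+Tv_t$. Thus $u_0=u$ and $u_1=\underline u$. Note that $u-Tv\ge0$. Sums, integrals and positive powers of log-convex functions are log-convex. Hence $R(u_t^{q-1})(s)$ is log-convex in $t$, and its values at $t=0$ and $t=1$ give

$$
R(u_t^{q-1})\le v_t^{p-1}.
$$

Using (12) and $\partial_tv_t\le0$, we obtain

$$
\begin{aligned}
\int\frac{u^q-\underline u^q}q\,dn
&=\int_0^1\!\!\int u_t^{q-1}\,T(-\partial_tv_t)\,dn\,dt
=\int_0^1\!\!\int(-\partial_tv_t)\,R(u_t^{q-1})\,dm\,dt\\
&\le\int\frac{v^p-\underline v^p}p\,dm .
\end{aligned}
$$

Together with (13), this proves (15).

**Step 3. An identity.** Differentiation of $v^{p-1}=R(u^{q-1})$ gives

$$
s(v^{p-1})'=R\big(r(u^{q-1})'\big)-\delta v^{p-1}.
$$

We multiply by $y$ and use (12):

$$
\int y\,s(v^{p-1})'\,dm=\int Y\,r(u^{q-1})'\,dn-\delta\int Y\,u^{q-1}dn. \tag{16}
$$

These integrals converge absolutely by (13), since $A$ and $B$ are bounded. Because $\underline v'=0$ where $y>0$, we have almost everywhere

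$$
y\,(v^{p-1})'=P',\qquad Y\,(u^{q-1})'=Q'+(u^{q-1}-\underline u^{q-1})\,\underline u' .
$$

The functions $s^{\beta-\theta}P$ and $r^{\gamma-\theta}Q$ are integrable with respect to $ds/s$ and $dr/r$. So each tends to zero along some sequences approaching $0$ and $\infty$. Integrating by parts in (16) along these sequences, we find

$$
(\beta-\theta)\int P\,dm=\int\Big[(\gamma-\theta)Q+(u^{q-1}-\underline u^{q-1})(-r\underline u')+\delta\,Yu^{q-1}\Big]dn. \tag{17}
$$

The middle term on the right is nonnegative, so monotone convergence justifies the limit in that term.

**Step 4. The function $v$ is nonincreasing.** Suppose that $y\not\equiv0$, and put $D=Y(u^{q-1}-\underline u^{q-1})$. Then $0<\int D\,dn<\infty$. From (14), (15), (17) and $\beta\ge\theta$ we get

$$
(\alpha+\delta)\int Q\,dn=(\beta-\gamma)\int Q\,dn>(\alpha\theta+\delta)\int D\,dn .
$$

Moreover $Q\le D/q'$. Indeed, with $t=\underline u/u$, this inequality is equivalent to

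$$
(q-1)t^{q-1}\le t+(q-2)t^q,
$$

which is the weighted arithmetic–geometric mean inequality, since $q\ge2$. It follows that $(\alpha+\delta)/q'>\alpha\theta+\delta$, that is,

$$
\alpha(1-\theta)>\frac{\beta-\gamma}q=\alpha-\beta\Big(\frac1p-\frac1q\Big).
$$

For $\theta=1$ this contradicts $\beta>\gamma$. For $\theta=\beta$ it contradicts (3). Hence $y\equiv0$, so $B\ge0$.

Since $v$ is positive and tends to zero at infinity, $B$ does not vanish identically on any half-line $(\sigma,\infty)$. Now (10) gives $A>0$, and then $B>0$.

**Step 5. The sign of $A^*$.** By (11) and $\kappa\ge0$,

$$
GA^*_-\le K_1^*(gB^*_-),\qquad B^*_-\le\Lambda E(A^*_-).
$$

Combining these inequalities with (10), we obtain

$$
\begin{aligned}
\int f^pBA^*_-&\le\int fB\,K_1^*(gB^*_-)=\int F^qAB^*_-\\
&\le\Lambda\int F^qA\,E(A^*_-)=\int f^p(B-\kappa)A^*_- .
\end{aligned}
$$

All these integrals are finite, so equality holds throughout. Since $B>0$, we have $GA^*_-=K_1^*(gB^*_-)$. By (11), this means

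$$
\big(K_1^*(gB^*_-)-K_1^*(gB^*_+)\big)_+=K_1^*(gB^*_-).
$$

By Lemma 3.2, $B^*=\gamma+\alpha-(q-1)A$ is positive near $-\infty$. Hence $K_1^*(gB^*_+)>0$ everywhere. The last equality then forces $K_1^*(gB^*_-)=0$. Therefore $GA^*=K_1^*(gB^*_+)>0$. ∎

Let $\chi_\zeta$ denote the indicator function of $(\zeta,\infty)$.

**Lemma 4.2.** *Let (3) and (4) hold, and let $f$ be a positive extremal. Let $h$ be bounded and locally absolutely continuous, with $h'$ bounded or integrable.*

1) *The function $E\chi_\zeta$ is absolutely continuous. Its derivative $\pi(\sigma,\zeta)$ is positive for $\sigma<\zeta$ and zero for $\sigma>\zeta$. Moreover, $Eh$ is locally absolutely continuous, and almost everywhere*

$$
(Eh)'(\sigma)=\int\pi(\sigma,\zeta)h'(\zeta)\,d\zeta. \tag{18}
$$

*The same holds for $E^*$, with a kernel $\pi^*(\tau,\zeta)$ that is positive for $\tau>\zeta$ and zero for $\tau<\zeta$.*

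2) *We have*

$$
\int F^q\,|(Eh)'|\le\frac{q'}{p'}\int f^p\,|h'|,\qquad
\int f^p\,|(E^*h)'|\le\frac pq\int F^q\,|h'|. \tag{19}
$$

*If equality holds in either inequality, then $h$ is monotone.*

*Proof.* By duality it suffices to consider $E$. For $\sigma\ge\zeta$ we have $(E\chi_\zeta)(\sigma)=1$. For $r=e^\sigma<c=e^\zeta$,

$$
(E\chi_\zeta)(\sigma)=\frac{N(r)}{\Gamma(\alpha)u(r)}=\frac{N(r)}{N(r)+L(r)},
$$

where

$$
N(r)=\int_c^\infty(s-r)^{\alpha-1}v(s)\,ds,\qquad L(r)=\int_r^c(s-r)^{\alpha-1}v(s)\,ds .
$$

If $\alpha<1$, then $N'>0$, and $u'<0$ by Lemma 4.1. If $\alpha=1$, then $N'=0$ and $L'<0$. If $\alpha>1$, then

$$
-\frac{N'}N<\frac{\alpha-1}{c-r}<-\frac{L'}L .
$$

In each case $\pi(\sigma,\zeta)>0$ for $\sigma<\zeta$. The function $E\chi_\zeta$ is bounded, continuous, nondecreasing and of class $C^1$ away from $\zeta$. Hence it is absolutely continuous.

For $\sigma>\sigma_0$ we have

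$$
(Eh)(\sigma)=h(\sigma_0)+\int_{\sigma_0}^\infty h'(\zeta)\,(E\chi_\zeta)(\sigma)\,d\zeta .
$$

The integral converges absolutely, since $(E\chi_\zeta)(\sigma)$ decays exponentially as $\zeta\to\infty$. Fubini's theorem now gives (18).

Next, $(F^q)'=q'Fg'$ and $(f^p)'=p'fG'$. Integrating by parts and using $K^*g'=G'$, we obtain

$$
\int F^q(\sigma)\,\pi(\sigma,\zeta)\,d\sigma
=-q'\int g'\,K(f\chi_\zeta)
=-q'\int_\zeta^\infty fG'
=\frac{q'}{p'}f^p(\zeta).
$$

Together with (18), this proves the first inequality in (19). Its right side is finite. If equality holds, then for almost every $\sigma$ the function $h'$ has one sign on $(\sigma,\infty)$. Hence $h$ is monotone. ∎

## 5 Sufficiency of the Euler–Lagrange condition and the Jacobi equation

**Theorem 5.1.** *Let (2) and (3) hold, and let $\alpha\ge1$ or $\gamma\le\beta-\alpha$. Then there is exactly one positive extremal, up to dilation. Equality holds in (1) precisely for the constant multiples of its dilations. In particular, every positive extremal $v$ is a global minimizer of problem (P) with $l=J_1(v)$. The corresponding function $f$ is log-concave.*

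*Proof.* A positive extremal exists by Theorem 3.1. Let $f$ and $\hat f$ be two positive extremals, and put

$$
\psi=\hat f/f,\qquad \phi=\hat F/F .
$$

By Lemma 3.1, these functions lie between positive constants and have bounded derivatives. Hence the integrals

$$
V_1=\int F^q\phi^{q-2}|\phi'|,\qquad V_2=\int f^p\psi^{p-2}|\psi'|
$$

are finite.

Let $\hat E$ be the averaging operator of $\hat f$. By (7),

$$
\frac1\phi=\hat E\Big(\frac1\psi\Big),\qquad \psi^{p-1}=E^*(\phi^{q-1}).
$$

The first inequality in (19), applied to the extremal $\hat f$, gives

$$
V_1=\int\hat F^q\,\Big|\Big(\frac1\phi\Big)'\Big|\le\frac{q'}{p'}\int\hat f^p\,\Big|\Big(\frac1\psi\Big)'\Big|=\frac{q'}{p'}V_2 .
$$

The second inequality in (19), applied to the extremal $f$, gives

$$
(p-1)V_2\le\frac pq(q-1)V_1,\qquad\text{that is,}\qquad V_2\le\frac{p'}{q'}V_1 .
$$

So both inequalities are equalities. By Lemma 4.2, $\psi$ is monotone. We have proved that the ratio of any two positive extremals is monotone.

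By (8), $\psi$ has finite positive limits at $\pm\infty$. Replacing $\hat f$ by $\hat f(\cdot+t)$ multiplies $\psi(-\infty)$ by $e^{b\Lambda t}$ and $\psi(+\infty)$ by $e^{-bt/(p-1)}$. Choose $t$ so that the two limits agree. The monotone function $\psi$ is then a constant $c>0$. Equations (7) give $c^{p-1}=c^{q-1}$, so $c=1$. This proves uniqueness. The assertions about equality and minimality follow from Theorem 3.1.

Finally, take $\hat f=f(\cdot+t)$ with $t>0$. The ratio $f(\cdot+t)/f$ is monotone, and its limit at $-\infty$ exceeds its limit at $+\infty$. So it is nonincreasing. Letting $t\to0$ shows that $f'/f$ is nonincreasing. ∎

We now consider the second variation. Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\mathbb R,f^p\,d\tau)$, and let $H$ be the orthogonal complement of the constants. The condition $h\in H$ says that the variation $fh$ is tangent to the isoperimetric constraint. Put

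$$
\mathcal J(h)=(p-1)\int f^ph^2-(q-1)\int F^q(Eh)^2=(p-1)\langle h-\Lambda E^*Eh,\,h\rangle .
$$

By Jensen's inequality, $E^*E$ is a bounded self-adjoint operator. It preserves $H$.

**Corollary 5.1 (The Jacobi equation).** *Under the assumptions of Theorem 5.1, $\mathcal J\ge0$ on $H$. For $h\in H$, the equality $\mathcal J(h)=0$ is equivalent to the Jacobi equation $h=\Lambda E^*Eh$. It holds if and only if $h$ is a multiple of $f'/f$.*

*Proof.* By (7), $\int f^p=\int F^q$. For bounded $h\in H$, the second derivative of

$$
\log\|f(1+\varepsilon h)\|_p-\log\|F(1+\varepsil\, Eh)\|_q
$$

at $\varepsilon=0$ is $\mathcal J(h)/\int f^p$. Theorem 5.1 and density give $\mathcal J\ge0$ on $H$. Hence $\mathcal J(h)=0$ is equivalent to $h=\Lambda E^*Eh$.

Differentiating (7) shows that $h_0=-f'/f\in H$ solves this equation. The function $h_0$ is bounded, continuous, nondecreasing and nonconstant. By Lemma 4.2, the derivative of $\Lambda E^*E\chi_\zeta$ is

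$$
w(\tau,\zeta)=\Lambda\int\pi^*(\tau,\sigma)\,\pi(\sigma,\zeta)\,d\sigma>0 .
$$

Apply $\Lambda E^*E$ to the representation $h_0=h_0(-\infty)+\int\chi_\zeta\,dh_0(\zeta)$. We find that the finite measure $dh_0$ has the positive density

$$
h_0'(\tau)=\int w(\tau,\zeta)\,dh_0(\zeta). \tag{20}
$$

Let $h\in H$ be a solution orthogonal to $h_0$, and put $\Psi(\zeta)=\langle h,\chi_\zeta\rangle$. The function $\Psi$ is bounded and continuous. For every bounded continuous nondecreasing function $j$, Fubini's theorem gives $\langle h,j\rangle=\int\Psi\,dj$. Therefore

$$
\Psi(\zeta)=\langle h,\Lambda E^*E\chi_\zeta\rangle=\int\Psi(\tau)\,w(\tau,\zeta)\,d\tau,\qquad \int\Psi\,dh_0=0 .
$$

Suppose that $\Psi\not\equiv0$. The second equality shows that $\Psi$ takes both signs. The first then gives

$$
|\Psi(\zeta)|<\int|\Psi(\tau)|\,w(\tau,\zeta)\,d\tau\qquad\text{for all }\zeta .
$$

By (20), the two sides have the same finite integral with respect to $dh_0$, a contradiction. Thus $\Psi=0$, and $h=0$. ∎

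## 6 The fractional Bliss inequality and problems with fixed ends

In this section $\gamma=\beta-\alpha$. Given $\alpha>0$, $p>1$ and $\beta>\alpha p$, put

$$
q=\frac{p(\beta-\alpha)}{\beta-\alpha p},\qquad a=\frac{\beta-\alpha p}{p-1}. \tag{21}
$$

Then (2) and (4) hold. We denote Euler's beta function by $\mathcal B$.

**Theorem 6.1 (The fractional Bliss inequality).** *Let $\alpha>0$, $p>1$, $\beta>\alpha p$ and $\gamma=\beta-\alpha$, and let $q$ and $a$ be given by (21).*

1) *If $\beta-\alpha\ge1-1/p$, then the best constant in (1) is*

$$
S=\left(\frac{\Gamma(a+\alpha)}{\Gamma(a)}\right)^p\frac{\mathcal B(\beta,a)}{\mathcal B(\beta-\alpha,\,a+\alpha)^{p/q}} . \tag{22}
$$

*Equality holds for*

$$
v(s)=\frac{c_1}{(c+s)^{a+\alpha}},\qquad c>0,\quad c_1\in\mathbb R. \tag{23}
$$

2) *If $\beta-\alpha>1-1/p$, there are no other cases of equality, and every positive extremal has the form (23).*

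3) *If $\beta-\alpha<1-1/p$, then $S=0$.*

*Proof.* From (21) we obtain

$$
\frac1p-\frac1q=\frac{\alpha}{\gamma p'},\qquad a(q-1)=\beta,\qquad (a+\alpha)(p-1)=\gamma .
$$

Thus (3) is equivalent to $\beta-\alpha>1-1/p$, and assertion 3) follows from Theorem 3.1.

For $v=(1+s)^{-a-\alpha}$, the beta integral gives

$$
u(r)=\frac{\Gamma(a)}{\Gamma(a+\alpha)}(1+r)^{-a},
$$

$$
J_0(v)=\mathcal B(\beta,a),\qquad J_1(v)=\left(\frac{\Gamma(a)}{\Gamma(a+\alpha)}\right)^q\mathcal B(\gamma,a+\alpha).
$$

Hence $J_0/J_1^{p/q}$ equals the right side of (22). The substitution $r/(1+r)=\lambda s/(1+s)$ gives

$$
I_+^\alpha\big(r^{\gamma-1}(1+r)^{-\beta}\big)(s)=\frac{\Gamma(\gamma)}{\Gamma(\beta)}\,s^{\beta-1}(1+s)^{-\gamma}.
$$

So a positive multiple of $v$ satisfies (6). If $\beta-\alpha>1-1/p$, Theorem 5.1 now proves 1) and 2).

It remains to prove 1) for $\beta-\alpha=1-1/p$. Fix $\alpha$ and $p$, and let $\beta_j$ decrease to $\beta$. Suppose first that $v$ is bounded and has compact support in $(0,\infty)$. Then $I_-^\alpha v$ is bounded and has bounded support, so we may pass to the limit in the inequalities already proved for $\beta_j$. For general $v$, approximate $|v|$ from below and use monotone convergence. The functions (23) give equality by the calculation above. ∎

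**Corollary 6.1 (A sharp inequality for the Caputo derivative).** *Let $0<\alpha\le1$, $p>1$, $\beta>\alpha p$ and $\beta-\alpha\ge1-1/p$. Let $q$ and $S$ be given by (21) and (22). Then every $x\in PC^\alpha([t_0,t_1])$ satisfies*

$$
\int_{t_0}^{t_1}(t_1-t)^{\beta-1}\big|({}^cD^\alpha_{t_0+}x)(t)\big|^p\,dt
\ \ge\ S\left(\int_{t_0}^{t_1}(t_1-t)^{\beta-\alpha-1}|x(t)-x(t_0)|^q\,dt\right)^{p/q}.
$$

*The constant cannot be increased. If $\beta-\alpha>1-1/p$, equality holds only for constant $x$.*

*Proof.* Put $v(s)=({}^cD^\alpha_{t_0+}x)(t_1-s)$ and $u(r)=x(t_1-r)-x(t_0)$ on $(0,t_1-t_0)$, and extend both by zero. Then $u=I_-^\alpha v$, so the inequality is a case of (1).

Continuous functions with compact support in $(0,\infty)$ are dense in $L^p(s^{\beta-1}ds)$. A dilation moves the support of any such function into $(0,t_1-t_0)$. Hence the constant is sharp. The last assertion holds because the nonzero functions (23) do not have bounded support. ∎

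**Example 6.1.** For $\beta=1$ the functional has no weight, and Corollary 6.1 applies whenever $0<\alpha<1/p$. For $p=2$ and $\alpha=1/3$ we have $q=4$ and $a=1/3$. The sharp inequality is

$$
\int_0^1\big|({}^cD^{1/3}_{0+}x)(t)\big|^2dt\ \ge\ \frac{2\pi}{\Gamma(1/3)^{5/2}}\left(\int_0^1\frac{|x(t)-x(0)|^4}{(1-t)^{1/3}}\,dt\right)^{1/2}.
$$

A projective change of variable gives problems on a finite segment in which the minimum is attained. The condition at the right end then selects the dilation.

**Corollary 6.2 (An isoperimetric problem with fixed ends).** *Let $0<\alpha\le1$, $\beta>\alpha$, $l>0$ and $x_1\ne0$. The problem*

$$
\int_0^1(1-t)^{\beta-1}\big|({}^cD^\alpha_{0+}x)(t)\big|^{\frac{\beta+1}{\alpha+1}}dt\to\min,\qquad x(0)=0,\quad x(1)=x_1,
$$

$$
\int_0^1(1-t)^{\beta-\alpha-1}\,t^{-\alpha\beta}\,|x(t)|^{\beta+1}dt=l
$$

*has exactly one solution in $PC^\alpha([0,1])$, namely*

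$$
x(t)=\frac{x_1\,c\,t^\alpha}{1-t+ct},\qquad
c=\left(\frac{l}{|x_1|^{\beta+1}\,\mathcal B(\beta-\alpha,\alpha+1)}\right)^{1/(\beta-\alpha)}.
$$

*Proof.* For $p=(\beta+1)/(\alpha+1)$ we have $\beta>\alpha p$, $a=1$, $q=\beta+1$ and $\gamma p'=\beta+1>1$. Put $r=(1-t)/t$ and

$$
u(r)=t^{1-\alpha}x(t),\qquad v(r)=t^{1+\alpha}({}^cD^\alpha_{0+}x)(t).
$$

Since $x(0)=0$, a change of variable in Definition 2.2 shows that $u=I_-^\alpha v$. The same change turns the two integrals into $J_0(v)$ and $J_1(v)$.

By Theorem 6.1, $J_0(v)\ge Sl^{p/q}$. Equality holds exactly when $u$ is a multiple of $(c+r)^{-1}$ for some $c>0$. The condition $u(0)=x_1$ gives $u=x_1c/(c+r)$. The constraint then reads

$$
|x_1|^q\,c^{\beta-\alpha}\,\mathcal B(\beta-\alpha,\alpha+1)=l,
$$

which determines $c$. The resulting function $x$ belongs to $PC^\alpha([0,1])$, because

$$
({}^cD^\alpha_{0+}x)(t)=x_1\,c\,\Gamma(1+\alpha)\,(1-t+ct)^{-1-\alpha}
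$$

is continuous on $[0,1]$. ∎

## 7 Conclusion

Under conditions (2)–(4), the nonlocal Euler–Lagrange equation of problem (P) has a single positive solution of finite energy, up to dilation. This solution gives the global minimum, and its second variation vanishes only in the direction of dilation. For $\gamma=\beta-\alpha$ the best constant is now determined for every order $\alpha>0$.

Two questions remain open here. The first is uniqueness for $\alpha<1$ and $\gamma>\beta-\alpha$, which includes the case of equal weights. In that range (8) gives $v(0+)=0$, so $v$ is not decreasing and the proof of Lemma 4.1 does not apply. The second is uniqueness at the limiting exponent $1/p-1/q=\alpha$. There, for $\gamma=\beta-\alpha$, Theorem 6.1 gives the constant and a family of minimizers, but does not exclude other minimizers.
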